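# Exponential Pinching in Sobolev-Regularized Alignment of Functional Data: Sharp Rates and Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares registration tends to hide amplitude differences by driving the slope of the warping function toward zero. To prevent this pinching effect, Wu (2026) penalizes the first two derivatives of the log-slope with a weight $\lambda$, which guarantees a slope of at least $\exp(-C\lambda^{-1/2})$. We determine how far this guarantee can be improved for global minimizers as $\lambda\to0$. For piecewise $C^1$ signals, the optimal worst-case exponent is $1/3$ for the Standard and Symmetric mismatches and $2/5$ for the Isometry and Jacobian-weighted mismatches. We also find the optimal leading constants. The slope remains exponentially small in the worst case under every Hilbert norm penalty whose space contains the centered linear functions and embeds compactly in $C^1$. On Wu's example of two triangular peaks, the minimum slope is $\exp(-\Theta(\lambda^{-1/6}))$ under the Standard and Symmetric mismatches. On that example, the classical first-order penalty fits better at the same small $\lambda$ and keeps the slope above $c\lambda$. Finally, for piecewise $C^1$ signals and without basis truncation, adding a quartic term to the Sobolev penalty restores a polynomial bound for all four mismatches.

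## 1. Introduction

Function registration aligns two signals $f$ and $g$ on $I=[0,1]$ through an increasing diffeomorphism $\gamma$ of $I$. When the signals differ in amplitude, a least-squares criterion rewards warps that nearly stop or nearly jump. This *pinching effect* is well documented (Marron et al., 2015), and numerical studies show that it complicates the choice of a penalty weight (Kim et al., 2023). Even in the square-root velocity framework (Srivastava et al., 2011), optimal matchings are sought among warps that may have flat pieces (Lahiri et al., 2015; Bruveris, 2016).

A common remedy is to penalize the log-slope $u=\log\gamma'$. Ramsay and Li (1998) use $\int u'^2$. Building on the centered log-ratio (CLR) representation of Ma et al. (2024), Wu (2026) argues that this penalty is insufficient and proposes $\int(u'^2+u''^2)$. For four mismatch functionals, that paper proves that an optimal warp exists and has a strictly positive slope. A related positivity theorem for second-gradient elasticity is due to Healey and Krömer (2009).

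These positivity arguments use only a bound on the energy. In Wu's setting they give $\min\gamma'\ge\exp(-C\lambda^{-1/2})$, and we know of no sharper estimate. The weights in Wu's experiments lie between $4\times10^{-6}$ and $8\times10^{-5}$, where such a bound is very weak. It therefore matters whether exponentially small slopes actually occur.

We show that they do, and that they are caused by the second-order term. For continuously observed signals and $\lambda\to0$, we make three contributions.

1. *Sharp worst-case bounds.* For piecewise $C^1$ signals, we find the optimal exponent and leading constant for global minimizers under each of the four mismatches. The lower bounds extend, in order of magnitude, to spline subspaces and higher-order Sobolev norms.

2. *Exact rates for unequal peaks.* For a class of pairs with equal end values and unequal peak heights, we find the exact order of $\log\min\gamma'$. The result covers pointed peaks under the Standard and Symmetric mismatches, and rounded peaks under the Symmetric mismatch.

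3. *Penalties with polynomial pinching.* For piecewise $C^1$ signals and without basis truncation, the first-order penalty keeps the slope above a power of $\lambda$. The same holds for the Sobolev penalty once any positive multiple of $\int u'^4$ is added.

Section 2 reviews the framework and defines the pinching depth. Section 3 presents the sharp rates, Section 4 treats the alternative penalties, and Section 5 discusses the scope of the results. All proofs are in the Appendices.

## 2. The Sobolev Framework and the Pinching Depth

### 2.1 Review: The Penalty and the Four Mismatch Terms

Let $\mathbb H$ be the space of zero-mean functions in $W^{2,2}(I)$. Each $\psi\in\mathbb H$ defines a warp by $\gamma(0)=0$ and $\gamma'=e^\psi/\int e^\psi$. Integrals without limits are over $I$. Since $u=\log\gamma'$ differs from $\psi$ by a constant, the Sobolev penalty is
$$R=\|\psi\|_{\mathbb H}^2=\int(u'^2+u''^2).$$
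With the residual $r=f-g\circ\gamma$, the Standard, Symmetric, Isometry and Jacobian-weighted mismatches (Methods 1–4) are
$$D_1=\int r^2,\qquad D_2=\int r^2\,\frac{1+\gamma'}2,\qquad D_3=\int\big(f-(g\circ\gamma)\sqrt{\gamma'}\big)^2,\qquad D_4=\int r^2\sqrt{\gamma'}.$$
For continuous $f,g$ and $\lambda>0$, the objective $D_i+\lambda R$ attains its minimum over $\mathbb H$ (Wu, 2026, Theorems 1–4). We write $\hat\gamma_\lambda$ for any minimizing warp.

All asymptotic statements refer to $\lambda\to0$ with the signals fixed. Positive constants $c,C$ do not depend on $\lambda$ or on the choice of minimizer, and $x\asymp y$ means $cy\le x\le Cy$. A signal is *piecewise $C^1$* if it is continuous and is $C^1$ on each of finitely many closed intervals covering $I$.

### 2.2 The Pinching Depth

**Definition 1 (Pinching Depth).** The pinching depth of a warp is $P(\gamma)=-\log\min_I\gamma'$.

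Because $\int e^u=1$, the function $u$ vanishes somewhere, and
$$\|u\|_\infty\le\sqrt R,\qquad \|u'\|_\infty\le\sqrt{2R},\qquad \max\gamma'\le1+\|u'\|_\infty. \tag{1}$$
The middle inequality is from Proposition 2 of Wu (2026), and the last follows by integrating $\gamma''=u'\gamma'$. Comparison with the identity warp gives $R\le C/\lambda$ at a minimizer, so
$$P(\hat\gamma_\lambda)\le C\lambda^{-1/2}. \tag{2}$$
Under continuity alone, the exponent in (2) cannot be lowered for Method 1.

**Proposition 1 (Continuous Signals).** *For each $\alpha\in(0,1)$ there are continuous, strictly monotone $f,g$ for which Method 1 has $P(\hat\gamma_\lambda)\ge c\lambda^{-1/(2+\alpha)}$.*

The proof is in Appendix A.1. From now on the signals are piecewise $C^1$.

## 3. Sharp Pinching Rates for the Sobolev Penalty

### 3.1 An Upper Bound for the Four Methods

Define
$$m_1(t,x)=2\big(f(t)-g(x)\big)g'(x),\qquad m_2(t,x)=\big(f(t)-g(x)\big)\big(f'(t)+g'(x)\big),$$
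$$m_3(t,x)=-2f(t)g(x),\qquad m_4(t,x)=\big(f(t)-g(x)\big)^2,$$
and let $A_i=\sup_{I^2}|m_i|$. Put $\beta_1=\beta_2=1$ and $\beta_3=\beta_4=\frac12$. With $\tau=\tanh1$, set
$$\Pi_i(\lambda)=\tau\left(\frac{A_i}{2\tau\lambda}\right)^{1/(2+\beta_i)}.$$
This has order $\lambda^{-1/3}$ for Methods 1 and 2, and order $\lambda^{-2/5}$ for Methods 3 and 4.

**Theorem 1 (Upper Bound).** *Let $f,g$ be piecewise $C^1$, let $i\in\{1,2,3,4\}$, and suppose $A_i>0$. Then*
$$P(\hat\gamma_\lambda)\le(1+o(1))\,\Pi_i(\lambda).$$

The proof, in Appendix B, uses the Euler–Lagrange equation. Where $\gamma'$ is tiny, the mismatch exerts almost no force, and $u$ nearly solves $u''''=u''$. The depth of such a valley is set by the slope with which $u$ enters it. A slope of order $\Pi_i$ is possible only next to an endpoint of $I$, where a balance of moments gives the constant.

### 3.2 Attainment of the Bound

**Theorem 2 (Lower Bound).** *Let $i\in\{1,2,3,4\}$.*

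*(i) Let $f,g$ be piecewise $C^1$ with $\inf m_i>0$. Let $\mathbb X$ be a Hilbert space of zero-mean functions that contains $t-\frac12$ and embeds compactly in $C^1(I)$. Then every minimizer of $D_i+\lambda\|\psi\|_{\mathbb X}^2$ over $\mathbb X$ has pinching depth $\asymp\lambda^{-1/(2+\beta_i)}$.*

*(ii) For each $\varepsilon>0$ there is an $N$ such that, for $f(t)=t+N$, $g(x)=x-N$ and $\mathbb X=\mathbb H$,*
$$\liminf_{\lambda\to0}\frac{P(\hat\gamma_\lambda)}{\Pi_i(\lambda)}\ge1-\varepsilon.$$

See Appendix C for the proof. Thus neither the exponents nor the constants in Theorem 1 can be lowered. For a sense of scale, when $A_i=1$ and $\lambda=10^{-5}$, the value of $\Pi_i$ is about $31$ for Methods 1 and 2 and about $64$ for Methods 3 and 4.

Part (i) covers $\mathbb H$, its fixed cubic spline subspaces, and every higher-order Hilbert Sobolev norm. The theorem also shows that Method 3, which Wu (2026) regards as intrinsically resistant to pinching, has a worse worst-case exponent than the Standard baseline.

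### 3.3 Peaks of Unequal Height

The extremal signals above are separated by a vertical offset. The usual illustration of pinching instead involves two peaks that differ in height.

**Definition 2 (Unequal Peaks).** The pair $(f,g)$ has *unequal peaks of order $\kappa\ge1$* if the following conditions hold.

1. $g=g_0-|\chi|^\kappa$, where $g_0$ is a constant, $\chi\in C^3(I)$, $\chi'>0$ and $\chi(0)<0<\chi(1)$.
2. $f$ is piecewise $C^1$, agrees with $g$ at $0$ and $1$, and $\{f>g_0\}$ is a nonempty interval $(t_-,t_+)$.
3. Near each point of $[0,t_-]\cup[t_+,1]$, $f$ is $C^3$ with nonzero derivative.

The example in Section 3.3 of Wu (2026), $g(x)=1-|2x-1|$ and $f=2g$, has $\kappa=1$. The pair $g(x)=\sin\pi x$, $f=\rho\,g\circ\gamma_0$ has $\kappa=2$ for every amplitude ratio $\rho>1$ and every $C^3$ warp $\gamma_0$.

Let $\mathcal E_i(\gamma)=D_i(\gamma)-\inf D_i$ denote the excess mismatch.

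**Theorem 3 (Exact Order for Unequal Peaks).** *Let $(f,g)$ have unequal peaks of order $\kappa$. Suppose that $i=2$, or that $i=1$ and $\kappa=1$. Then*
$$P(\hat\gamma_\lambda)\asymp\lambda^{-\kappa/(5\kappa+1)},\qquad \mathcal E_i(\hat\gamma_\lambda)\asymp\lambda^{(2\kappa+1)/(5\kappa+1)}.$$

The depth therefore has order $\lambda^{-1/6}$ for the triangles, and order $\lambda^{-2/11}$ for the sine peaks under Method 2.

The order of the excess objective does not reveal this depth, since Appendix D constructs warps of the same order whose depth is only logarithmic. The proof rests on a sign condition. On the plateau of the warp, the Euler–Lagrange equation forces $u''-u$ to be concave. Once $u$ has begun a steep descent, it then cannot level off quickly.

## 4. Penalties with Polynomial Pinching

### 4.1 First-Order and Quartic Penalties

We consider two alternatives to $R$:
$$R^{(1)}=\int u'^2,\qquad R_\theta=\int\big(u'^2+u''^2+\theta u'^4\big),\quad\theta>0.$$
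The first is the penalty of Ramsay and Li (1998), taken over the zero-mean functions in $W^{1,2}(I)$. The second is taken over $\mathbb H$. Both are convex, continuous and coercive in $\psi$. Each $D_i$ is continuous under uniform convergence of $\psi$, so minimizers exist by the direct method.

**Theorem 4 (Polynomial Slope Bound).** *Let $f,g$ be piecewise $C^1$ and $i\in\{1,2,3,4\}$. Put $\nu=\beta_i$ for the penalty $R^{(1)}$, and $\nu=\min(\beta_i,\sqrt{8\theta})$ for $R_\theta$. For every $\lambda>0$, every stationary point of the penalized objective satisfies*
$$\min\gamma'\ge\Big(1+\sqrt{\nu B/(8\lambda)}\Big)^{-2/\nu}.$$
*Here $B$ depends only on $f,g$ and $i$, and $B=A_i$ is admissible for $i=1,2$. Under $R^{(1)}$, every stationary point also has $u\in C^2(I)$.*

The last assertion addresses one motivation for the second-order term in Wu (2026), namely that $R^{(1)}$ could produce kinks in $u$. For these signals it does not.

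**Corollary 1 (Comparison at Equal Weight).** *In the setting of Theorem 3, minimizers under $R^{(1)}$ and under $R_{1/8}$ have $\min\gamma'\ge c\lambda$. Their excess mismatches are $O(\lambda^{(2\kappa+1)/(3\kappa+1)})$ and $O(\lambda^{(2\kappa+1)/(5\kappa+1)})$, respectively.*

Both results are proved in Appendix E.

### 4.2 Summary of the Rates

**Table 1.** Pinching depth of minimizers for piecewise $C^1$ signals. The bound (2) is $O(\lambda^{-1/2})$ in every row.

| Signals | Methods | Exact order under $R$ | Upper bound under $R^{(1)}$ or $R_{1/8}$ |
|---|---|---|---|
| Worst case | 1, 2 | $\lambda^{-1/3}$ | $\log(1/\lambda)+C$ |
| Worst case | 3, 4 | $\lambda^{-2/5}$ | $2\log(1/\lambda)+C$ |
| Unequal peaks, $\kappa=1$ | 1, 2 | $\lambda^{-1/6}$ | $\log(1/\lambda)+C$ |
| Unequal peaks, $\kappa=2$ | 2 | $\lambda^{-2/11}$ | $\log(1/\lambda)+C$ |

## 5. Discussion

Adding $\int u''^2$ to the first-order penalty can turn a polynomially small slope into an exponentially small one. A steep linear descent of $u$ costs nothing under this term, while stopping the descent is expensive. The quartic term penalizes the descent itself and keeps the optimization unconstrained.

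Our results do not conflict with the existence and consistency theorems of Wu (2026). The consistency theorems assume $f=g\circ\gamma_0$, which excludes the amplitude differences studied here.

The results have some limits. Theorems 1–3 are asymptotic and concern global minimizers. Theorems 1, 3 and 4 concern the problem without basis truncation. On a fixed spline space all norms are equivalent, so Theorem 2(i) applies there even to $R^{(1)}$. It would be useful to know how fast the dimension must grow for Theorem 4 to persist. We also leave open the exact order for rounded peaks under Method 1, and for unequal peaks under Methods 3 and 4.

# Appendices

## Appendix A. Preliminary Results

### A.1 Proof of Proposition 1

Take $f(t)=-t$ and $g(x)=(1+\log(1/x))^{-\alpha}$, with $g(0)=0$. Any warp of depth $P$ has $\gamma\ge e^{-P}/2$ on $[\frac12,1]$, so
$$D_1-\tfrac13=\int\big(2t\,g(\gamma)+g(\gamma)^2\big)\ge\tfrac34(2+P)^{-\alpha}.$$
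The warp with $u'\equiv s>0$ has $\gamma(t)\le e^{-s(1-t)}$. For this warp, $D_1-\frac13\le3s^{-\alpha}/(1-\alpha)$ and $R=s^2$. Comparing the minimizer with it at $s=\lambda^{-1/(2+\alpha)}$ proves the claim. ∎

### A.2 The First Variation

Up to additive constants that do not depend on $\gamma$,
$$D_i=\int_0^1\!\!\int_{\gamma(t)}^1m_i(t,x)\,dx\,dt\quad(i=1,2),\qquad D_i=\int m_i(t,\gamma)\sqrt{\gamma'}\quad(i=3,4). \tag{3}$$
For $i=1$, integrate $\partial_x(f(t)-g(x))^2$ over $\{x>\gamma(t)\}$. For $i=2$, also write $\int r^2\gamma'=\int(f\circ\gamma^{-1}-g)^2$ and integrate $\partial_t(f(t)-g(x))^2$ over the same region. For $i=3$, expand the square.

The following is a form of the adjoint calculation in Wu (2026). Perturbing $\psi$ in a direction $h$ changes $\gamma'$ at the rate $\gamma'(h-\int h\gamma')$. We may differentiate (3) under the integral, since $\gamma$ meets the break points of $g$ at only finitely many times. After an integration by parts, the derivative of $D_i$ is $\int ke^uh$, where
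$$k(t)=\text{const}+\begin{cases}\displaystyle\int_0^tm_i(y,\gamma(y))\,dy,&i=1,2,\\[2mm] \displaystyle\frac{m_i(t,\gamma(t))}{2\sqrt{\gamma'(t)}}-\int_0^t\partial_xm_i(y,\gamma(y))\sqrt{\gamma'(y)}\,dy,&i=3,4,\end{cases} \tag{4}$$
and the constant is fixed by $\int ke^u=0$. The function $k$ is continuous. Since $\int\sqrt{\gamma'}\le1$,
$$|k|\le A_i\quad(i=1,2),\qquad |k|\le C(1+e^{-u/2})\quad(i=3,4). \tag{5}$$

Write $\langle u,h\rangle=\int(u'h'+u''h'')$. A minimizer of $D_i+\lambda R$ satisfies
$$2\lambda\langle u,h\rangle=-\int ke^uh\qquad\text{for all }h\in W^{2,2}(I). \tag{6}$$
Hence $u\in C^4(I)$, and $Q=u'''-u'$ satisfies
$$2\lambda Q'=-ke^u,\qquad u''=Q=0\ \text{ at }t=0,1. \tag{7}$$

## Appendix B. Proof of Theorem 1

Drop the index $i$, and let $\gamma,u,P,R$ refer to the minimizer. Set
$$\Lambda=\lambda^{-1/(2+\beta)},\qquad T=4\log(1/\lambda).$$
It suffices to consider a sequence $\lambda\to0$ along which $P\ge c\Lambda$. By (1), $\max u\le T$ for small $\lambda$.

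*1. An energy bound.* We claim that
$$TR=o(\Lambda^3). \tag{8}$$
For Methods 3 and 4 this follows from $R\le C/\lambda$, since $\Lambda^3=\lambda^{-6/5}$.

For Methods 1 and 2, let $0<w\le1$ and let $X$ have density $\gamma'$. Given $X$, let $Y$ have density on $I$ proportional to $\operatorname{sech}((t-X)/w)$. The distribution function $\tilde\gamma$ of $Y$ satisfies $\|\tilde\gamma-\gamma\|_1\le\mathbb E|Y-X|\le Cw$. The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$, so $\tilde u=\log\tilde\gamma'$ has $|\tilde u'|\le1/w$ and $|\tilde u''|\le2/w^2$. Minimality and (3) give
$$\lambda R\le Cw+5\lambda w^{-4}.$$
Taking $w=\lambda^{1/5}$ yields $R\le C\lambda^{-4/5}$, which implies (8).

*2. The valley.* Let $[a,b]$ be the closure of a component of $\{u<-T\}$ that contains a minimum point, and put $\ell=b-a$. By (5) and (7), $|Q'|\le C$ on $[a,b]$.

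This interval is not all of $I$, because $u$ has a zero. Reversing time in both signals and in the warp preserves $D_i,R,A_i$ and $P$. We may therefore assume that $a>0$, so that $u(a)=-T$ and $s:=-u'(a)\ge0$, and that one of the following two cases holds.

*Case I: $b=1$.* Solving $u'''-u'=Q$ from $t=1$, where $u''=Q=0$, gives
$$u'(t)=u'(1)\cosh(1-t)+\int_t^1\sinh(y-t)Q(y)\,dy,$$
with $Q=O(1)$. Thus $u'=-s\cosh(1-t)/\cosh\ell+O(1)$ in $C^1[a,1]$, and
$$P=T+s\tanh\ell+O(1),\qquad u''(a)=s\tanh\ell+O(1),\qquad Q(a)=O(1). \tag{9}$$

*Case II: $b<1$, $u(b)=-T$ and $s_1:=u'(b)\in[0,s]$.* Put $z=\ell/2$ and $y=t-(a+b)/2$. Define $H$ by $H(a)=-T$ and
$$H'=\frac{s+s_1}2\,\frac{\sinh y}{\sinh z}-\frac{s-s_1}2\,\frac{z\cosh y-\sinh z}{z\cosh z-\sinh z}.$$
Then $H''''=H''$, and $H$ has the same values and slopes as $u$ at $a$ and $b$.

The difference $v=u-H$ solves $v''''-v''=Q'$. Multiplying by $v$ and integrating gives $\|v''\|_2\le C$, and then $\|v''''\|_1\le C$. By Rolle's theorem, each of $v,v',v'',v'''$ has a zero in $[a,b]$. Hence $v=O(1)$ in $C^3[a,b]$.

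We use the elementary inequalities
$$\max\{z^3/3,\ \sinh z-z\}\le z\cosh z-\sinh z\le\tfrac12z^2\sinh z,\qquad \coth z\ge1/z.$$
They give $|H'|\le s$, $H''(a)\ge s/z$ and $|H'''-H'|\le Cs/z^2$. Therefore
$$P\le T+\tfrac12s\ell+C,\qquad u''(a)\ge 2s/\ell-C,\qquad |Q(a)|\le Cs/\ell^2+C. \tag{10}$$

Since $\tau>\frac12$, in both cases we have
$$P\le T+\tau s+C,\qquad s\ge s\ell\ge c\Lambda. \tag{11}$$

*3. The valley starts next to the boundary.* For $t\in I$ with $|t-a|\le3T/s$, the Cauchy–Schwarz inequality, (8) and (11) give
$$|u'(t)+s|\le\sqrt{3TR/s}=o(s).$$
If $a\ge3T/s$, this would force $u(a-3T/s)=(2+o(1))T>T$, which is impossible. Hence
$$a<3T/s,\qquad u'=-(1+o(1))s\ \text{ uniformly on }[0,a]. \tag{12}$$

*4. A balance of moments.* Let $\bar t$ be the mean of $t$ under the weight $e^u$ on $[0,a]$, and put
$$M=\int_0^a(t-\bar t)\,ke^u.$$
The value of $M$ does not depend on the constant in (4). Integrating (7) against $t-\bar t$ gives
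$$\frac M{2\lambda}=u''(a)-(a-\bar t)Q(a)+u(0)-u(a)\ \ge\ u''(a)-a|Q(a)|.$$
In Case I, $\ell=1-a\to1$. In Case II, $a|Q(a)|=o(s/\ell)$ because $T=o(s\ell)$. So (9) and (10) each yield
$$M\ge2\lambda(\tau-o(1))s. \tag{13}$$

If $u(0)\le-T/2$, then (5) and (12) give $|M|\le Ce^{-T/4}=C\lambda$, which contradicts (13). Thus $u(0)-u(a)>T/2$, and $sa\to\infty$.

*5. The largest possible moment.* Put $p=\gamma'(0)/s$ and $\rho(y)=e^{u(y/s)-u(0)}$ for $0\le y\le sa$. By (12), $\rho(y)\to e^{-y}$, and eventually $e^{-1.1y}\le\rho(y)\le e^{-0.9y}$. Dominated convergence gives $s\bar t\to1$. It also gives $p\le1+o(1)$, since $p\int_0^{sa}\rho=\gamma(a)\le1$.

For Methods 1 and 2, $k$ is $A$-Lipschitz, so
$$|M|\le A\int_0^a(t-\bar t)^2e^u=\frac{Ap}{s^2}\int_0^{sa}(y-s\bar t)^2\rho\,dy\le\frac{A+o(1)}{s^2}.$$

For Methods 3 and 4, let $\xi(t)=\int_0^t(y-\bar t)\gamma'(y)\,dy$, which vanishes at $0$ and $a$. Integrate by parts twice, using $\gamma'\partial_xm=\frac d{dt}m(t,\gamma)-\partial_tm$ in the second step:
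$$M=\int_0^a\Big(\frac{m\xi'}{2\sqrt{\gamma'}}+\xi\sqrt{\gamma'}\,\partial_xm\Big)=\int_0^a\frac{\frac12m\,(u'\xi-\xi')-\xi\,\partial_tm}{\sqrt{\gamma'}}.$$
Write $\xi(y/s)=(p/s)\Xi(y)$, where $\Xi(y)=-\int_y^{sa}(x-s\bar t)\rho(x)\,dx$. Then
$$M=\frac{\sqrt p}{s^{3/2}}\int_0^{sa}\frac{\frac12m\,\big((u'/s)\Xi-\Xi'\big)-s^{-1}\Xi\,\partial_tm}{\sqrt\rho}\,dy.$$
Here $\Xi\to-ye^{-y}$, $\Xi'\to(y-1)e^{-y}$ and $|\Xi|+|\Xi'|\le C(1+y)e^{-0.9y}$. In particular $(u'/s)\Xi-\Xi'\to e^{-y}$. Since $|m|\le A$ and $\frac12\int_0^\infty e^{-y/2}dy=1$, dominated convergence gives $|M|\le(A+o(1))s^{-3/2}$.

For all four methods, then, $M\le(A+o(1))s^{-1-\beta}$. With (13) this gives $2\lambda\tau s^{2+\beta}\le A+o(1)$, and (11) completes the proof. ∎

## Appendix C. Proof of Theorem 2

Keep the notation $\beta,A,\Lambda$, and put $\underline A=\inf m_i>0$. Let $E=\int(1-\gamma)=\int t\gamma'$ for Methods 1 and 2, and $E=\int\sqrt{\gamma'}$ for Methods 3 and 4. The right side of (3) lies between $\underline AE$ and $AE$.

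*1. Two estimates for $E$.* Every warp with $S=\|u'\|_\infty<\infty$ satisfies
$$E\ge\beta^{-1}(S+4)^{-\beta}. \tag{14}$$
For $\beta=1$, this follows from $1-2E=-\int t(1-t)\gamma''\le SE$. For $\beta=\frac12$, let $q=\sqrt{\gamma'}$ attain its minimum at $t_0$, and put $F(t)=\int_{t_0}^tq$. Since $|q'|\le Sq/2$, we have $q\le E+S|F|/2$. Multiplying by $q=F'$ and integrating gives $1\le E^2+SE^2/4$.

In the other direction, let $u'=-s\,p(t)$, where $p$ is a fixed positive continuous function with $p(0)=1$. The substitution $y=st$ and dominated convergence give
$$E=(1+o(1))\beta^{-1}s^{-\beta}\qquad(s\to\infty). \tag{15}$$

*2. Proof of (i).* Minimizers exist by the compact embedding. Comparison with $p\equiv1$ and $s=\Lambda$ shows that they satisfy
$$\underline AE+\lambda\|\psi\|_{\mathbb X}^2\le C\Lambda^{-\beta}.$$
Hence $\|\psi\|_{\mathbb X}\le C\Lambda$, which gives $P\le S\le C\Lambda$. By (14), also $S\ge c\Lambda$.

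The compact embedding makes the functions $u'/\Lambda$ equicontinuous. So $|u'|\ge S/2$ on an interval of length at least $c$, and $\max u-\min u\ge c\Lambda$. Since $\max u\le\log(1+S)$, we obtain $P\ge c\Lambda$.

*3. Proof of (ii).* For the stated signals, $m_i>0$ when $N\ge2$, and $\underline A/A\to1$ as $N\to\infty$.

We use the kernel that gives the sharp Sobolev constant on an interval (Marti, 1983). Choose $t_0$ with $|u'(t_0)|=S$. Evaluation at $t_0$ in $W^{1,2}(I)$ is represented by
$$G(t)=\cosh(\min(t,t_0))\cosh(1-\max(t,t_0))/\sinh1,$$
which satisfies $\int G=1$ and $G(t_0)\le1/\tau$. Decompose $u'=u'(t_0)G/G(t_0)+v$, so that $v\perp G$ in $W^{1,2}$. With $\|v\|$ denoting the $W^{1,2}$ norm,
$$R\ge\tau S^2+\|v\|^2,\qquad P\ge|u(1)-u(0)|-\max u\ge\tau S-\|v\|-\log(1+S). \tag{16}$$

Compare the minimizer with the warp in (15) given by $p(t)=\cosh(1-t)/\cosh1$ and $s=s_*:=\Pi_i(\lambda)/\tau$. Its penalty term is $\lambda\tau s_*^2=\frac12As_*^{-\beta}$. Dividing the comparison by this quantity and using (14)–(16), every limit point $(\sigma,\eta)$ of $\big(S/s_*,\ \|v\|^2/(\tau s_*^2)\big)$ satisfies
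$$\frac{\underline A}A\cdot\frac2\beta\,\sigma^{-\beta}+\sigma^2+\eta\le\frac2\beta+1.$$
The function $\frac2\beta\sigma^{-\beta}+\sigma^2$ tends to infinity at $0$ and at $\infty$, and attains its minimum $\frac2\beta+1$ only at $\sigma=1$. So all limit points are arbitrarily close to $(1,0)$ when $N$ is large. The claim follows from (16). ∎

## Appendix D. Proof of Theorem 3

Let $J=[t_-,t_+]$, with midpoint $t_m$, and let $d(t)=\operatorname{dist}(t,I\setminus J)$. Put $\phi=f-g_0$ and $\phi^+=\max(\phi,0)$, so that $\phi^+\asymp d$. For a warp $\gamma$ define
$$z=\chi\circ\gamma,\qquad Z=\operatorname{sgn}(z)|z|^\kappa,\qquad \bar r=r-\phi^+.$$
Let $Z_*$ equal $\phi$ on $[0,t_-]$, zero on $J$, and $-\phi$ on $[t_+,1]$. It is Lipschitz and nondecreasing, and it agrees with $Z$ at $0$ and $1$. We have $r=\phi+|Z|$ and $\bar r=|Z|-|Z_*|$. Moreover,
$$\mathcal E_1=\int\bar r^2+2\int\phi^+|Z|,\qquad \mathcal E_2=\tfrac12\mathcal E_1+\tfrac12\int r^2\gamma'. \tag{17}$$
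Indeed, the right sides are nonnegative and differ from $D_1$ and $D_2$ by constants, and D.1 shows that their infima are zero.

### D.1 Comparison Warps

For small $w>0$, put $\zeta=w^{1/\kappa}\ge w$. We construct warps $\gamma_w$ with
$$\mathcal E_i(\gamma_w)\le Cw^2\zeta,\qquad \int u_w'^2\le\frac Cw,\qquad \int(u_w''^2+u_w'^4)\le\frac C{w^3}. \tag{18}$$

Extend $-\phi|_{[0,t_-]}$ to $F_-\in C^3(I)$ with $F_-'<0$, and extend $-\phi|_{[t_+,1]}$ to $F_+\in C^3(I)$ with $F_+'>0$. Fix a smooth function $\Sigma$ with $\Sigma'>0$ that equals $y^{-4}$ for $y\le-2$ and $y^{1/\kappa}$ for $y\ge1$. The increasing function
$$\zeta\big[\Sigma(F_+/w)-\Sigma(F_-/w)\big]$$
has end values $\chi(0)+O(\zeta w^4)$ and $\chi(1)+O(\zeta w^4)$. Let $z_w$ be its affine image with end values exactly $\chi(0)$ and $\chi(1)$, and set $\gamma_w=\chi^{-1}\circ z_w$.

On $J$ we have $\bar r=|z_w|^\kappa\le Cw(1+d/w)^{-4}$. Outside $J$, we have $\bar r=O(w^4)$ where $|\phi|\ge w$, and $\bar r=O(w)$ on the remaining set, which has length $O(w)$. Also $\gamma_w'\le C(\zeta/w)(1+d/w)^{-5}$ on $I$. Substitution in the right sides of (17) gives the first bound in (18).

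Let $\delta=w+\operatorname{dist}(t,\{t_-,t_+\})$. The function $\Sigma$ satisfies
$$\Sigma'\le C(1+|y|)^{1/\kappa-1},\qquad |\Sigma''|\le\frac{C\Sigma'}{1+|y|},\qquad |\Sigma'''|\le\frac{C\Sigma'}{(1+|y|)^2}.$$
Since $z_w'$ is a sum of two positive terms, it follows that $z_w'\le C/\delta$, $|z_w''|\le Cz_w'/\delta$ and $|z_w'''|\le Cz_w'/\delta^2$. From $u_w=\log z_w'+\log(\chi^{-1})'(z_w)$ we get $|u_w'|\le C/\delta$ and $|u_w''|\le C/\delta^2$. This proves the other two bounds.

### D.2 Localization of the Minimizer

From now on $\gamma=\hat\gamma_\lambda$ and $w=\lambda^{\kappa/(5\kappa+1)}$, so that $\lambda=w^5\zeta$. Minimality and (18) give
$$\mathcal E_i\le Cw^2\zeta,\qquad R\le Cw^{-3}. \tag{19}$$

*1. An integral bound.* We claim that
$$|Z(t_m)|+\int d^2z'+\int(Z-Z_*)^2z'\le C\mathcal E_i. \tag{20}$$
By monotonicity, $|Z|\ge|Z(t_m)|$ on one half of $J$, so (17) bounds the first term. Where $Z$ and $Z_*$ have opposite signs, monotonicity gives $|Z|\le|Z(t_m)|$. Hence $|Z-Z_*|\le|\bar r|+2|Z(t_m)|$ everywhere.

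For $i=2$, the other two terms are then bounded because $z'\asymp\gamma'$, $|\bar r|\le|r|$ and $d\le C|r|$.

For $i=1$ and $\kappa=1$ we have $Z=z$, and $\int d^2z'=-2\int dd'z\le C\mathcal E_1$. Since $Z-Z_*$ vanishes at both ends of $I$, we also have $\int(Z-Z_*)^2Z'=\int(Z-Z_*)^2Z_*'\le C\mathcal E_1$.

*2. A pointwise bound.* Fix $t$ and put $\Delta=|Z(t)-Z_*(t)|$. Suppose $Z(t)>Z_*(t)$. Then $Z$ crosses the interval $[Z_*(t)+\Delta/2,\ Z_*(t)+\Delta]$ by time $t$, and $Z-Z_*\ge\Delta/2$ during the crossing. Meanwhile $z$ increases by at least $c\Delta(|Z_*(t)|+\Delta)^{1/\kappa-1}$. If $Z(t)<Z_*(t)$, the same argument applies to later times.

By (19) and (20), $\Delta^3\le Cw^2\zeta\,(|Z_*(t)|+\Delta)^{1-1/\kappa}$. Therefore
$$|Z-Z_*|\le Cw\,(1+|Z_*|/w)^{1/3}\quad\text{on }I. \tag{21}$$

*3. The edges of the plateau.* Put $U(y)=u(t_-+wy)-\log(\zeta/w)$. By (19) and (20),
$$\int U''^2\,dy\le C,\qquad \int_0^{|J|/(2w)}y^2e^U\,dy\le C, \tag{22}$$
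where the first integral is over the whole domain of $U$.

Recall that $f'(t_-)>0$. For a large fixed $L$, (21) shows that the four numbers $Z(t_--jLw)/w$, $1\le j\le4$, are bounded and are separated by a positive constant. So $z$ increases by an amount $\asymp\zeta$ over each of the $y$-intervals $[-4L,-3L]$ and $[-2L,-L]$. Each of these intervals therefore contains a point where $|U|\le C$. With the first bound in (22), this gives, for every fixed $Y$ and small $\lambda$,
$$|U|+|U'|\le C_Y\quad\text{on }[-Y,Y]. \tag{23}$$
The same statements hold at $t_+$ with time reversed.

In particular $\int d^2z'\ge cw^2\zeta$. Together with (19) and (20), this proves $\mathcal E_i\asymp w^2\zeta$, which is the second assertion of the theorem.

### D.3 The Sign of the Force

Equation (7) becomes $2(U''''-w^2U'')=-w^{-2}ke^U$. Integrate it against a fixed smooth nonnegative bump supported in $(-1,0)$. By (23), $|k|\le Cw^2$ at some point of $[t_--w,t_-]$. The same holds at some point of $[t_+,t_++w]$.

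By (4) and (21), $|k'|\le C|r|\le C(d+w)$ on $[t_--w,t_++w]$. Hence
$$|k|\le C(d^2+w^2)\quad\text{on }J. \tag{24}$$

We claim that
$$k\ge cd^2-Cw^2\quad\text{on }J. \tag{25}$$
Take $t\in J$ with $z(t)\le0$. The other case is symmetric, with integration from $t_+$. Almost everywhere on $[t_-,t]$ we have $g'(\gamma)\ge0$ and $r\ge cd$.

For $i=1$ and $\kappa=1$, in fact $g'(\gamma)\ge c$ there. So $k'=2rg'(\gamma)\ge cd$, and integration from $t_-$ gives (25).

For $i=2$, on the same interval,
$$(k-\tfrac12\phi^2)'=|Z|f'+rg'(\gamma)\ge-C|Z|.$$
It thus suffices to show that $\int_J|Z|\le Cw^2$. By (19) and (20), $|z-z(t_m)|\le Cw^2\zeta/d^2$ in the interior of $J$. Combining this with (20) and (21) gives
$$|Z|\le C\min\{w,\ w(w/d)^{2\kappa}+w^2\zeta\}\quad\text{on }J.$$
The integral of the right side is $O(w^2)$, which proves (25).

Fix $Y\ge1$ such that $0\le k\le Cd^2$ wherever $d\ge Yw$. By (22) and (23), there is a fixed $Y'>Y$ such that $U\le U(Y)-1$ somewhere in $[Y',Y'+1]$. Apply the mean value theorem, and argue likewise at $t_+$. We obtain points $a=t_-+O(w)$ and $b=t_+-O(w)$ such that
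$$-u'(a)\asymp u'(b)\asymp\frac1w,\qquad e^{u(a)}\asymp e^{u(b)}\asymp\frac\zeta w,\qquad 0\le k\le Cd^2\ \text{ on }[a,b]. \tag{26}$$

### D.4 The Lower Bound on the Depth

By (7) and (26), $u''''\le u''$ on $[a,b]$. Thus $u''-u$ is concave there.

Divide $[a,b]$ into five equal parts. The mean value theorem for second differences gives points $x_1,x_2,x_3$ in the first, third and fifth parts at which $|u''-u|\le C\|u\|_\infty$. Outside $[x_1,x_2]$, a concave function lies below its secant line through $x_1$ and $x_2$. Inside that interval, it lies below its secant line through $x_2$ and $x_3$. Therefore
$$u''\le C\|u\|_\infty\quad\text{on }[a,b]. \tag{27}$$
It follows that $c/w\le u'(b)-u'(a)\le C\|u\|_\infty$. By (1) and (19), $\max u\le C\log(1/w)$. Hence $P\ge c/w$.

### D.5 The Upper Bound on the Depth

*1. Outside $[a,b]$.* By (21), $|Z-Z_*|\le Cw^{2/3}$. Also $Z_*'\ge c$ outside $J$, and $Z'\le C\gamma'$. So every point of $I\setminus[a,b]$ lies within $Cw^{2/3}$ of a point where $\gamma'\ge c$. Since $\|u'\|_\infty\le Cw^{-3/2}$, we get $u\ge-Cw^{-5/6}$ outside $[a,b]$.

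*2. Decay inside $[a,b]$.* Since $u''''\le u''$, the function $u''$ has no negative interior local minimum. So $\{u''\ge0\}\cap[a,b]$ is an interval. As $u'(a)<0<u'(b)$, it follows that $u$ is first nonincreasing and then nondecreasing on $[a,b]$.

By (1), (19) and (27), $u''\le Cw^{-3/2}$ on $[a,b]$. Thus $u'\le-c/w$ on $[a,a+c\sqrt w]$, and $u'\ge c/w$ on $[b-c\sqrt w,b]$. These facts give
$$e^u\le C(\zeta/w)\big(e^{-cd/w}+e^{-c/\sqrt w}\big)\quad\text{on }[a,b],$$
and so
$$\int_a^bd^4e^u\le Cw^4\zeta. \tag{28}$$

*3. Conclusion.* Fix $t^*\in(a,b)$. Let $G\in W_0^{2,2}(a,b)$ represent evaluation at $t^*$ for the inner product $\langle\cdot,\cdot\rangle$, and extend it by zero. Its norm is at most $1$. The function $G''-G-(t-t^*)^+$ is affine on $(a,b)$ and bounded in $L^2$, so it is uniformly bounded. Hence $|G''|\le C$ and $|G|\le Cd^2$.

Let $H$ be the cubic with the same values and slopes as $u$ at $a$ and $b$. By (26), $\|H\|_{C^2[a,b]}\le C/w$. Equation (6) gives
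$$u(t^*)=H(t^*)-\langle H,G\rangle-\frac1{2\lambda}\int_a^bke^uG.$$
By (26) and (28), $|u(t^*)|\le C/w+Cw^4\zeta/\lambda\le C/w$. Thus $P\asymp1/w$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

We test the stationarity condition with $h=-e^{-\nu u}$. Testing with a negative power of a positive solution is a classical device (Moser, 1961). Constants contribute to neither variation, so $h$ need not be centered. For $R_\theta$ we obtain
$$2\lambda\nu\int e^{-\nu u}\Big(u'^2+\big[u''^2-\nu u'^2u''+2\theta u'^4\big]\Big)=\int ke^{(1-\nu)u}.$$
For $R^{(1)}$ the same identity holds without the bracket. The bracket is nonnegative because $\nu^2\le8\theta$.

Jensen's inequality gives $\int e^{qu}\le1$ for $0\le q\le1$. By (5) and $\nu\le\beta_i$, the right side is therefore at most a constant $B$, with $B=A_i$ for $i=1,2$. Consequently
$$\int\big((e^{-\nu u/2})'\big)^2\le\frac{\nu B}{8\lambda}.$$
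Since $u$ has a zero, $e^{\nu P/2}\le1+\sqrt{\nu B/(8\lambda)}$, which is the stated bound.

Under $R^{(1)}$, stationarity reads $2\lambda u''=ke^u$. The right side is continuous, so $u\in C^2(I)$. ∎

### E.2 Proof of Corollary 1

The slope bound is Theorem 4 with $\nu=1$. Comparison with the warps in (18) bounds the excess mismatch by $C(w^{2+1/\kappa}+\lambda/w)$ under $R^{(1)}$, and by $C(w^{2+1/\kappa}+\lambda/w^3)$ under $R_{1/8}$. Take $w=\lambda^{\kappa/(3\kappa+1)}$ and $w=\lambda^{\kappa/(5\kappa+1)}$, respectively. ∎

## References

Bruveris, M. (2016). Optimal reparametrizations in the square root velocity framework. *SIAM Journal on Mathematical Analysis* 48, 4335–4354.

Healey, T. J. and Krömer, S. (2009). Injective weak solutions in second-gradient nonlinear elasticity. *ESAIM: Control, Optimisation and Calculus of Variations* 15, 863–871.

Kim, W. M., Dasgupta, S. and Srivastava, A. (2023). Peak-persistence diagrams for estimating shapes and functions from noisy data. arXiv:2305.04826.

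Lahiri, S., Robinson, D. and Klassen, E. (2015). Precise matching of PL curves in $\mathbb R^N$ in the square root velocity framework. *Geometry, Imaging and Computing* 2, 133–186.

Ma, Y., Zhou, X. and Wu, W. (2024). A stochastic process representation for time warping functions. *Computational Statistics & Data Analysis* 194, 107941.

Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. *Statistical Science* 30, 468–484.

Marti, J. T. (1983). Evaluation of the least constant in Sobolev's inequality for $H^1(0,s)$. *SIAM Journal on Numerical Analysis* 20, 1239–1242.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* 14, 577–591.

Ramsay, J. O. and Li, X. (1998). Curve registration. *Journal of the Royal Statistical Society, Series B* 60, 351–363.

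Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J. S. (2011). Registration of functional data using Fisher-Rao metric. arXiv:1103.3817.

Wu, W. (2026). Sobolev-regularized objective functions for robust pairwise alignment of functional data. arXiv:2604.11990.
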